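# Community detection from the two projections of a multi-layer bipartite network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased spectral co-clustering compresses a bipartite network with $L$ layers into two matrices, $S_r$ and $S_c$. It clusters the row nodes with the first and the column nodes with the second. We ask whether $S_c$ can help to cluster the row nodes, although it does not change when they are relabelled. Under the multi-layer degree-corrected stochastic co-block model, with $L$ at most a small power of the number of nodes, the answer changes exactly where a single layer acquires a giant component. Below this point, $S_c$ adds a vanishing amount of information per node. Above it, the two matrices can be fitted together, and an exhaustive-search estimator accumulates signal linearly in $L$, whereas $S_r$ alone is limited to $\sqrt L$. In particular, there are networks in which neither matrix clusters its own side better than chance, while the pair classifies almost every node correctly.

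## 1. Introduction

A multi-layer bipartite network records several kinds of relations between the same two sets of nodes. Adding the layers can cancel their community signals, so Lei and Lin (2023) added the squared adjacency matrices and deleted the diagonal. Su et al. (2023) adapted this idea to directed networks, and Qing (2024) to degree-corrected bipartite networks. Qing's algorithm, NcDSoS, forms a row matrix $S_r$ and a column matrix $S_c$, discards the layers, and treats the two matrices separately.

The known guarantees for such methods have a signal that grows like $\sqrt L$; see Välimaa and Leskelä (2025) for a version without logarithmic factors. Florescu and Perkins (2016) found the corresponding sharp threshold for one wide bipartite graph. In an undirected two-block model, Lei, Zhang and Zhu (2024) showed that the signal in the full data grows like $L$. They also showed that, under the low-degree conjecture, efficient algorithms are limited to $\sqrt L$ up to logarithms. These results do not say how much information survives in the pair $(S_r,S_c)$.

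For one layer, this question has a history in social network analysis. Everett and Borgatti (2013) argued that projection loses no important structure if both projections are used together, and Kirkland (2018) studied networks that their projections do not determine. With many layers the situation looks much worse. The sums forget which layer each contribution came from, and $S_c$ contains no row labels at all.

We show that the value of the second matrix undergoes a phase transition. The contributions are as follows.

- When the layers are supercritical, we estimate the communities from $(S_r,S_c)$ under a signal condition that is linear in $L$. This allows general connectivity matrices, unknown degree parameters, and mean degrees arbitrarily close to one.
- When the layers are subcritical, we prove that the row side and the column side are nearly independent, for arbitrary independent priors on the memberships.
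- In the two-block model, the supercritical estimator needs only a constant multiple of the signal required with the full data. In the subcritical case, the $\sqrt L$ barrier holds for every function of $(S_r,S_c)$, with an explicit constant and no complexity conjecture.

Several ideas come from other problems. Reading neighbourhoods from the cliques of a projection is studied by Bresler, Guo and Polyanskiy (2024). Matching through a dense common subgraph is due to Ding and Du (2023), and edge orbits are used there and by Wu, Xu and Yu (2023). Small trees are the obstruction to graph alignment in Ganassali, Massoulié and Lelarge (2021). Rácz and Sridhar (2021) used matching to help community detection. In graph matching one permutation relates two graphs. Here the neighbourhoods of $L$ graphs are pooled, and each must be given a centre and a layer.

Section 2 sets up the model, Section 3 describes the estimator, Section 4 states the results, and Section 5 concludes. Proofs are in Appendix A. The results concern information rather than computation, and we report no experiments.

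*Notation.* We write $[m]=\{1,\dots,m\}$, $X'$ for a transpose, $\|\cdot\|$ for the spectral or Euclidean norm, and $\lambda_k$ for the $k$-th largest eigenvalue. Entropy, mutual information and relative entropy are $H$, $I$ and $\mathrm{KL}$. There are $n_r$ row nodes and $n_c$ column nodes, and $n=n_r+n_c$ is large. "Whp" means with probability $1-o(1)$. The constant $C$ may change from line to line.

## 2. The multi-layer degree-corrected stochastic co-block model

The numbers $K_r,K_c$ of row and column communities are fixed. The memberships are $Z_r,Z_c$, and $z(x)$ is the community of node $x$.

**Definition 1** (Qing, 2024). Let $\theta_r,\theta_c$ have entries in $(0,\sqrt\rho\,]$, where $\rho\le1$, and let $B_l\in[0,1]^{K_r\times K_c}$ for $l\in[L]$. The entries of $A_1,\dots,A_L$ are independent Bernoulli variables with means
$$\Omega_l(i,j)=\theta_r(i)\theta_c(j)B_l(z(i),z(j)).$$
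Let $X_l$ and $Y_l$ be $A_lA_l'$ and $A_l'A_l$ with their diagonals set to zero. Put $S_r=\sum_lX_l$ and $S_c=\sum_lY_l$.

The giant-component threshold of layer $l$ is $\|\Omega_l\|=1$ (Bollobás, Janson and Riordan, 2007). At bounded degree the pair $(S_r,S_c)$ does not determine the network on either side of this threshold. For example, isolated edges leave no trace in it.

When the memberships are random and independent, we compare the model with one in which the two sides are unrelated.

**Definition 2.** Let $P$ be the law of $(Z_r,S_r,Z_c,S_c)$. The *decoupled law* $P^\otimes$ is obtained by drawing $Z_r,Z_c$ and then proceeding independently for each $l$. Compute $X_l$ from a layer with memberships $Z_r$ and a fresh copy of $Z_c$. Compute $Y_l$ from another layer with memberships $Z_c$ and a fresh copy of $Z_r$.

Under $P^\otimes$, the pairs $(Z_r,S_r)$ and $(Z_c,S_c)$ are independent.

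Our main example is the *two-block model*. Here $n_r\asymp n_c$, all degree parameters have order $\sqrt\rho$, and the labels are independent uniform signs. Moreover,
$$\Omega_l(i,j)=\tfrac12\theta_r(i)\theta_c(j)\{1+\epsilon_lz(i)z(j)\},\qquad|\epsilon_l|=\epsilon\le\tfrac12 .$$
Put $d=\|\theta_r\|\|\theta_c\|/2$. With equal sides and constant degree parameters, $d$ is the mean degree in one layer.

## 3. Algorithm

Let $G$ be the disjoint union of the layers. Its *vertices* are the pairs $v=(x,l)$ of a node and a layer, and we write $x(v)=x$ and $l(v)=l$. Let $N(v)$ be the set of nodes adjacent to $x$ in layer $l$. Put $M=n\rho L\log n$.

Call two rows *linked* if their entry in $S_r$ is positive, and likewise for columns and $S_c$. A *piece* is a set of between $2$ and $M$ pairwise linked nodes such that no outside node is linked to two of them. The pieces are computable from $(S_r,S_c)$, and the next lemma says that almost all of them are neighbourhoods.

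**Lemma 1.** *Suppose $n\rho\ge1$. Whp $G$ has maximum degree at most $M$, and there is a set of at most $M^7$ vertices, called conflicted, with the following properties.*

1. *The sets $N(v)$ with $v$ unconflicted and $|N(v)|\ge2$ are distinct pieces. We call them genuine.*
2. *There are at most $M^9$ other pieces.*
3. *If $u,w$ are unconflicted, $x(u)\in N(w)$ and $x(w)\in N(u)$, then $u$ and $w$ are adjacent in $G$.*

A piece does not show which vertex it belongs to. We recover this by fitting the pieces of the two matrices together.

Fix a set $R$ of held-out rows and a penalty $\gamma>0$. A *slot* is a pair $(x,l)$ with $x\notin R$. An *assembly* places some of the pieces on distinct slots, each piece at most once. Sets of rows go on column slots, and sets of columns go on row slots. The pieces on $(i,l)$ and $(j,l)$ are *joined* if the first contains $j$ and the second contains $i$. The score of the assembly is
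$$\#\{\text{joins}\}-(1+\gamma)\,\#\{\text{placed pieces}\}.$$
Its *deficit* is the maximum score minus its own score.

The pieces on column slots also show which held-out rows they contain, and we cluster those rows by likelihood. For a constant $c_0\in(0,1)$, let $\mathcal M$ consist of the arrays $\Omega^\circ$ of Definition 1 with arbitrary memberships, degree parameters in $[c_0\sqrt\rho,\sqrt\rho]$, and connectivities in $[c_0,1]$. For an assembly $\phi$, put
$$\ell(\phi,\Omega^\circ)=\sum_{\substack{\text{column slots }(j,l)\\ \text{holding a piece }\Pi}}\ \sum_{i\in R}\Big[\mathbf 1\{i\in\Pi\}\log\frac{\Omega_l^\circ(i,j)}{\rho}-\Omega_l^\circ(i,j)\Big].$$

**Algorithm 1. Assembled co-clustering from the debiased sums of squares (AcDSoS)**

*Input:* $S_r,S_c,L,K_r,K_c,\rho,c_0$, and constants $\gamma_0\in(0,1/4)$ and $J\ge2$. Put $b=\gamma_0/100$.

1. List the pieces. Draw $\gamma$ uniformly from $[\gamma_0,2\gamma_0]$. Assign the rows independently and uniformly to blocks $R_1,\dots,R_J$.
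2. For $t=2,\dots,J$, put $R=R_1\cup R_t$. Maximize $\ell(\phi,\Omega^\circ)$ over $\Omega^\circ\in\mathcal M$ and assemblies $\phi$ of deficit at most $n^{1-b/2}$. Keep the labels of the rows in $R$.
3. Permute the labels of each run to maximize agreement with the first run on $R_1$. Combine the runs into $\hat Z_r$, using the first run for $R_1$.
4. Exchange rows and columns to obtain $\hat Z_c$.

## 4. Theoretical properties

As in Qing (2024), the clustering error is
$$\hat f_r=\min_\pi\max_{k\in[K_r]}\frac{|\mathcal C_{r,k}\,\triangle\,\hat{\mathcal C}_{r,\pi(k)}|}{|\mathcal C_{r,k}|},$$
where $\mathcal C_{r,k}$ and $\hat{\mathcal C}_{r,k}$ are the true and estimated row communities and $\pi$ ranges over permutations. The error $\hat f_c$ is defined in the same way.

**Assumption 1.** All degree parameters lie in $[c_0\sqrt\rho,\sqrt\rho]$, all entries of the $B_l$ lie in $[c_0,1]$, and every community has at least $c_0n$ nodes.

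A placed genuine piece $N(v)$ is *misplaced* if the node of its slot differs from $x(v)$. The main combinatorial step is that a good assembly has few misplaced pieces, however small the fixed penalty is.

**Lemma 2.** *Fix $\gamma_0\in(0,1/4)$ and put $b=\gamma_0/100$. There is $c>0$ such that the following holds whp if $n\rho\ge1$ and $n\rho L\le n^c$. For every $R$, every $\gamma\ge\gamma_0$ and every $\tau\ge0$, an assembly of deficit at most $\tau$ has at most $n^{1-b}+\tau/b$ misplaced pieces.*

Fix $\kappa\in(0,1)$, and let $\mathcal L=\{l:\|\Omega_l\|\ge1+\kappa\}$ be the set of supercritical layers. Define
$$\Delta_r=\min_{k\ne k'}\ \min_{t\in\mathbb R}\ \sum_{l\in\mathcal L}\|B_l(k,:)-tB_l(k',:)\|^2,$$
and define $\Delta_c$ with $B_l'$ in place of $B_l$.

**Theorem 1** (supercritical layers). *There are constants $c,C,\gamma_0,J$, depending only on $K_r,K_c,c_0,\kappa$, with the following property. If Assumption 1 holds and $n\rho L\le n^c$, then whp AcDSoS satisfies*
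$$\hat f_r\le\frac{C}{n\rho\,\Delta_r},\qquad\hat f_c\le\frac{C}{n\rho\,\Delta_c}.$$

**Remark 1.** The sum defining $\Delta_r$ is the quadratic form of $\sum_{l\in\mathcal L}B_lB_l'$ at $e_k-te_{k'}$. Hence $\Delta_r\ge\lambda_{K_r}(\sum_{l\in\mathcal L}B_lB_l')$. Qing (2024) assumes that $\lambda_{K_r}(\sum_lB_lB_l')$ grows linearly in $L$. When all layers are supercritical, Theorem 1 gives consistency as soon as it diverges.

Below the threshold the second matrix is almost useless.

**Theorem 2** (subcritical layers). *Let $Z_r$ and $Z_c$ be independent with arbitrary laws, let $\theta_r,\theta_c,B_l$ be deterministic, and suppose $n\rho\le C_0$.*

*(a) Suppose $\mathbb P(\|\Omega_l\|>1-\kappa)\le1/n$ for each $l$. There is $c_1=c_1(K_r,K_c,C_0,\kappa)>0$ such that*
$$I(Z_r;S_c\mid S_r)\le\mathrm{KL}(P\,\|\,P^\otimes)\le Ln^{1-c_1}.$$
*Any fixed $c_1<1$ is allowed if $C_0$ is small enough.*

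*(b) Without any condition on $\|\Omega_l\|$, the relative entropy between the laws of $(Z_r,S_r)$ under $P$ and $P^\otimes$ is at most $CL\sqrt n\log n$.*

We now specialize to the two-block model. Say that *weak recovery is impossible* from a statistic if, for every $\delta>0$, every estimator $\hat z\in\{\pm1\}^{n_r}$ based on it satisfies
$$\mathbb P\Big(\Big|\sum_i\hat z(i)z(i)\Big|\ge\delta n_r\Big)\to0 .$$
The estimator may know $\theta_r,\theta_c$ and all the $\epsilon_l$.

**Corollary 1.** *Consider the two-block model with fixed $d\ne1$ and $L\le n^c$, where $c>0$ is a sufficiently small constant. Put $\lambda=\lambda_2(\sum_lB_lB_l')=\epsilon^2L$.*

*(a) If $d\lambda\le(1-\kappa)\sqrt L$, weak recovery is impossible from $S_r$.*

*(b) If in addition $d<1$, it is impossible from $(S_r,S_c)$. When $d\to0$, this holds for all $L\le n^{a}$, for any fixed $a<1$.*

*(c) If $d>1$, then whp AcDSoS has $\hat f_r+\hat f_c=O(1/\lambda)$.*

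*(d) If $d\lambda\le1-\kappa$, weak recovery is impossible even from $A_1,\dots,A_L$.*

For example, let $L\to\infty$ and $\epsilon=L^{-1/3}$. For every fixed $d<1$, no function of $(S_r,S_c)$ beats random guessing. For every fixed $d>1$, each matrix still fails on its own side, but the pair gives $\hat f_r,\hat f_c\to0$. So the location $d=1$ of the transition is exact.

Parts (c) and (d) show that, above the transition, compressing the layers into two matrices costs at most a constant factor in the required signal. For constant degree parameters, the boundary $d^2\epsilon^4L=1$ in (a) and (b) is the threshold of Florescu and Perkins (2016) for an $n_r\times n_cL$ bipartite graph.

## 5. Conclusion

Whether the two debiased matrices should be treated separately depends on percolation within a layer. With subcritical layers, separation loses $o(n)$ information in the range of $L$ considered. With supercritical layers, it can lose a factor $\sqrt L$ in signal, and a joint use of the same two matrices recovers that factor.

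Three questions remain open. AcDSoS uses exhaustive search, and we do not know whether its gain can be obtained in polynomial time. We have not treated the critical window around $\|\Omega_l\|=1$. Finally, our exponent $c$ depends on the distance from criticality, and for $L=n^a$ the location of the transition may depend on $a$.

## Appendix A. Proofs

In A.2 and A.3 the constant $c$ is chosen last. We take it so small that each of the finitely many fixed powers of $M$ appearing there is at most $n^{b/20}$.

### A.1. Proof of Lemma 1

By Chernoff's bound, a given degree exceeds $n\rho\log n$ with probability at most $(e/\log n)^{\log n}$, and exceeds $M$ with probability at most $(e/\log n)^{L\log n}$. A union bound over the $nL$ vertices gives the degree claim.

Call a vertex conflicted if it takes part in one of the following configurations:

- (i) two vertices whose neighbourhoods share two nodes;
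- (ii) three distinct vertices whose neighbourhoods contain $\{x_1,x_2\}$, $\{x_2,x_3\}$ and $\{x_3,x_1\}$ respectively, for distinct nodes $x_1,x_2,x_3$;
- (iii) vertices $u,w$ in different layers with $x(u)\in N(w)$ and $x(w)\in N(u)$.

The expected numbers of configurations are at most $n^2(nL)^2\rho^4$, $n^3(nL)^3\rho^6$ and $(nL)^2\rho^2$. Each is at most $M^6$, so whp at most $M^7$ vertices are conflicted. Property 3 follows from (iii).

Let $v$ be unconflicted with $|N(v)|\ge2$. The members of $N(v)$ are pairwise linked. An outside node linked to two of them would put $v$ in a configuration (i) or (ii). So $N(v)$ is a piece, and (i) gives distinctness.

Two pieces that share two nodes are equal, by the definition of a piece. Therefore every pair inside a non-genuine piece lies in the neighbourhood of a conflicted vertex, and different pieces use different pairs. There are at most $M^7M^2$ such pairs. ∎

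### A.2. Proof of Lemma 2

Work on the event of Lemma 1. A placed piece has at most $M$ joins, so at most $M^{10}\le\sqrt n$ joins involve non-genuine pieces. Identify a genuine piece with its vertex $v$, and write $\hat x(v)$ for the node of its slot.

Suppose an assembly of deficit at most $\tau$ has a set $W$ of misplaced pieces with $s=|W|>n^{1-b}+\tau/b$. Let $E$ be the set of joins between genuine pieces with at least one end in $W$, and put $m=|E|$. Removing pieces raises the score by at most $\tau$, and $\tau+\sqrt n\le bs$. Hence
$$\text{every }W'\subseteq W\text{ meets at least }(1+\gamma_0)|W'|-bs\text{ joins of }E.\tag{1}$$
In particular $m\ge s$. We will extract a set of edges of $G$ whose description is too short for it to be likely.

**Step 1: paths and cycles of joins.** Write edges of $G$ as triples (row, column, layer). A join $e=(u,w)$, with $u$ a row vertex, certifies the two edges
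$$\alpha(e)=(x(u),\hat x(w),l(u)),\qquad\beta(e)=(\hat x(u),x(w),l(w)).$$
The edge $\alpha(e)$ determines $u$, and then the slot of $w$. So $\alpha$ is injective, and similarly so is $\beta$.

Write $e\to e'$ if $\beta(e)=\alpha(e')$. No $e\in E$ satisfies $e\to e$, because one of its ends is misplaced. Thus $E$ splits into $p$ paths and $q$ cycles, and each cycle has length at least two. The set $\alpha(E)\cup\beta(E)$ consists of exactly $m+p$ edges of $G$.

Let $k_0=\lceil1/b\rceil$. Put $h(e)=1/k$ if $e$ lies on a cycle of length $k\le k_0$, and $h(e)=0$ otherwise. For $v\in W$, let $h(v)$ be the largest $h(e)$ over its joins in $E$, or zero if it has none. Then
$$q\le\sum_{e\in E}h(e)+bm.\tag{2}$$

**Step 2: short cycles make $\hat x$ cheap to describe.** Regard $v\in W$ as an arc from $x(v)$ to $\hat x(v)$. Along a cycle of joins $e_t=(u_t,w_t)$ we have
$$\hat x(u_t)=x(u_{t+1}),\qquad\hat x(w_{t+1})=x(w_t).$$
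So the arcs of the misplaced $u_t$ form a closed directed walk, and so do those of the misplaced $w_t$. Consequently, if $h(v)=1/k$, there is a directed path of at most $k-1$ other arcs from $\hat x(v)$ to $x(v)$. Fix such a path for each $v$ with $h(v)>0$.

In a uniformly random ordering of $W$, such a $v$ comes after all arcs of its path with probability at least $h(v)$. So for some ordering, the set $W_0$ of vertices with this property has size
$$s_0\ge\sum_{v\in W}h(v).\tag{3}$$

Record the layer of the slot of every $v\in W$, and record $\hat x(v)$ for $v\notin W_0$. For $v\in W_0$, record instead the layers of the slots along its path, which can be done in at most $(L+1)^{k_0}$ ways.

These data determine $\hat x$ on $W$. Indeed, a slot holds only one piece, so an arc entering a given node is identified by the layer of its slot. Once the slots along the path of $v$ are known, we can follow it backwards from $x(v)$ and find $\hat x(v)$. The ordering guarantees that repeating this operation reaches all of $W_0$. The ordering itself need not be recorded.

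**Step 3: an inequality for the exponent.** Put $T=\sum_{e\in E}(1-h(e))\ge m/2$. A join meeting $W_t=\{v\in W:1-h(v)>t\}$ has $1-h(e)>t$. Applying (1) to $W_t$ and integrating over $t\in(0,1)$ gives
$$T\ge(1+\gamma_0)\sum_{v\in W}(1-h(v))-bs .$$
Together with (2) and (3), this yields
$$s-s_0+q-m\le\frac{T+bs}{1+\gamma_0}-T+bm\le-\frac{\gamma_0m}4+2bm=-23bm.\tag{4}$$

**Step 4: the union bound.** Fix $(s,s_0,m,p,q)$ satisfying (4). There are at most $\binom{nL}s\le(eLn^b)^s$ choices of $W$. By Step 2, there are then at most $(2L)^s(L+1)^{k_0s}n^{s-s_0}$ choices of $\hat x$.

Next specify the edge $\alpha(e)$ for the first join of each path and for one join of each cycle. The number of choices is at most
$$\frac{(n^2L)^{p+q}}{(p+q)!}\le e^s\Big(\frac{n^2L}s\Big)^{p+q}\le e^s(Ln^{1+b})^{p+q}.$$
The lengths of the paths and cycles can be chosen in at most $2^m$ ways.

Given $\alpha(e)$, we know $u$, $\hat x(u)$ and $\hat x(w)$. There are at most $L$ misplaced and $L$ correctly placed candidates for $w$, and $w$ determines $\beta(e)$. So all remaining edges can be specified in at most $(2L)^m$ ways.

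A given set of $m+p$ edges is present with probability at most $(M/n)^{m+p}$. Since $s\le m$ and $p+q\le m$, the total probability is at most
$$M^{Cm}\,n^{2bm}\,n^{s-s_0+q-m}\le n^{-20bm},$$
where $C$ depends only on $k_0$. The count does not depend on $R$, $\gamma$ or $\tau$. Summing over $s,s_0,p,q\le m$ and over $m\ge n^{1-b}$ gives $o(1)$. ∎

### A.3. Proof of Theorem 1

We use two published results.

**Theorem A** (Bollobás, Janson and Riordan, 2007, Theorem 3.1, finite-type case). *Let $n$ vertices have types in a fixed finite set, with proportions converging to $(\pi_s)$. Join vertices of types $s,t$ independently with probability $k(s,t)/n$, for a fixed symmetric $k\ge0$. If the matrix $(\sqrt{\pi_s}\,k(s,t)\sqrt{\pi_t})$ has norm greater than one, then for some $a>0$ there is whp a component with at least $an$ vertices.*

**Theorem B** (Klein and Rio, 2005, Theorem 1.1). *Let $\xi_1,\dots,\xi_N$ be independent and centred, with $|\xi_k|\le1$. For $\mathcal G\subseteq[-1,1]^N$, put $Z=\sup_{g\in\mathcal G}\langle g,\xi\rangle$ and $v=2\mathbb EZ+\sup_{g\in\mathcal G}\operatorname{Var}\langle g,\xi\rangle$. Then $\mathbb P(Z\ge\mathbb EZ+x)\le\exp\{-x^2/(2v+3x)\}$ for $x>0$.*

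We treat the rows. We may assume $\mathcal L\ne\emptyset$, so that $n\rho\ge1$. Fix a held-out set $R$ with $|R|\le\eta n$, where $\eta$ is chosen in Step 2. Let $G^R$ be $G$ without the vertices $(i,l)$ with $i\in R$.

**Step 1: the core.** For a set $U$ of vertices of $G^R$ and $\gamma\in(0,1)$, put $\Phi_\gamma(U)=e(U)-(1+\gamma)|U|$, where $e(U)$ counts the edges inside $U$. This function is supermodular:
$$\Phi_\gamma(U\cup U')+\Phi_\gamma(U\cap U')\ge\Phi_\gamma(U)+\Phi_\gamma(U').$$
It therefore has a largest maximizer $U_\gamma$, which we call the core. The core has three properties.

- (C1) A vertex of $G^R$ lies in $U_\gamma$ if and only if it has at least two neighbours there.
- (C2) A component of $G[U_\gamma]$ with $k$ vertices has at least $(1+\gamma)k$ edges.
- (C3) Adding edges or lowering $\gamma$ can only enlarge the core.

Properties (C1) and (C2) follow by adding or removing a vertex, or removing a component. In (C3), the new function $\Phi'$ is $\Phi$ plus a nondecreasing set function. If $U$ and $U'$ are the old and new cores, then
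$$\Phi'(U\cup U')-\Phi'(U')\ge\Phi(U\cup U')-\Phi(U')\ge\Phi(U)-\Phi(U\cap U')\ge0,$$
so $U\subseteq U'$.

The probability that some $k\le\sqrt n$ vertices of one layer span at least $(1+\gamma_0)k$ edges is at most
$$L\sum_{k\le\sqrt n}(en/k)^k(ek\rho)^{(1+\gamma_0)k}\le L\sum_{k\ge1}(e^3M^2n^{-\gamma_0/2})^k=o(1).$$
By (C2), whp $G[U_\gamma]$ has at most $L\sqrt n$ components for every $\gamma\ge\gamma_0$.

**Step 2: the core is large.** We choose $\eta,\gamma_0,p_0>0$ so that whp
$$U_{2\gamma_0}\text{ contains at least }p_0n\text{ vertices of each column community in each }l\in\mathcal L.\tag{5}$$
It suffices to treat one layer with failure probability $O(1/n)$. By (C3) we may thin the layer until its mean matrix $\Omega$ has norm $1+\kappa$. Its entries then have order $1/n$.

Set aside $\lceil\eta n\rceil$ columns of each community, and let $G'$ be the layer without these columns and without $R$. The deletions lower the norm by at most $C\sqrt\eta$. Now $G'$ contains the union of two independent graphs with means $(1-\eta)\Omega$ and $\eta\Omega$, restricted to the remaining nodes. Choose $\eta$ so small that the first mean has norm at least $1+\kappa/2$.

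There is a constant $a_1>0$ such that the first graph has a component of size at least $a_1n$ with probability at least $3/4$. Otherwise, take a sequence of counterexamples with $a_1\to0$. Round the rescaled degree parameters and the connectivities down to a finite grid, fine enough that the norm stays above $1+\kappa/4$. Along a subsequence the rounded connectivities are constant and the type proportions converge, which contradicts Theorem A.

Degrees on one side of $G'$ are independent and have bounded moments. By Chebyshev's inequality, $\sum_v\deg(v)^2\le Cn$ with probability $1-O(1/n)$. On this event any $k$ vertices meet at most $\sqrt{Ckn}$ edges. So a subgraph with order $n$ edges has order $n$ rows and order $n$ columns.

This applies to the large component. The second graph then adds whp at least $a_2n$ edges inside it and outside a fixed spanning tree, for a constant $a_2\in(0,1)$. Take $\gamma_0=a_2/8$. With probability at least $1/2$, the maximum of $\Phi_{2\gamma_0}$ in $G'$ is at least $a_2n/2$.

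This maximum is nonnegative and changes by at most one when an edge is flipped. Its mean is thus at least $a_2n/4$, and its variance is $O(n)$ by the Efron–Stein inequality. With probability $1-O(1/n)$, the core of $G'$ therefore has at least $a_2n/8$ edges, and hence order $n$ rows.

Each column set aside has two neighbours among these rows with probability bounded below, independently of the others. Properties (C1) and (C3) now give (5).

**Step 3: near-optimal assemblies reproduce the core.** Call an assembly *admissible* if its deficit is at most $n^{1-b/2}$. For an assembly $\phi$, define:

- $F$, the set of vertices whose genuine pieces are placed and not misplaced;
- $s(\phi)$, the number of other placed pieces;
- $m(\phi)$, the number of edges of $G[F]$ that are not joins.

By Lemma 1, joins inside $F$ are edges of $G$. Therefore
$$\operatorname{score}(\phi)\le\Phi_\gamma(F)-m(\phi)+Ms(\phi).\tag{6}$$

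Let $\phi^*$ place $N(v)$ on the slot $v$ for every unconflicted $v\in U_\gamma$. These sets are pieces by (C1), and $\operatorname{score}(\phi^*)\ge\Phi_\gamma(U_\gamma)-\sqrt n$. Lemma 2 with $\tau=0$ and (6) bound the maximum score by $\Phi_\gamma(U_\gamma)+2Mn^{1-b}$. So $\phi^*$ is admissible.

For any admissible $\phi$, Lemma 2 gives $s(\phi)\le Cn^{1-b/2}$. Comparing its score with that of $\phi^*$ in (6) gives
$$\omega+m(\phi)\le n^{1-2b/5},\qquad\text{where }\omega=\Phi_\gamma(U_\gamma)-\Phi_\gamma(F)\ge0 .$$

Let $\delta=n^{-b/5}$ and $U^\pm=U_{\gamma\pm\delta}$. Supermodularity and the optimality of $U^\pm$ give
$$\omega\ge\Phi_\gamma(F\cup U^+)-\Phi_\gamma(F)\ge\Phi_\gamma(U^+)-\Phi_\gamma(F\cap U^+)\ge\delta|U^+\setminus F|,$$
$$\omega\ge\Phi_\gamma(F\cap U^-)-\Phi_\gamma(F)\ge\Phi_\gamma(U^-)-\Phi_\gamma(F\cup U^-)\ge\delta|F\setminus U^-|.$$
Since $U^+\subseteq U_\gamma\subseteq U^-$, we get $|F\triangle U_\gamma|\le2\omega/\delta+|U^-|-|U^+|$.

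The function $\gamma\mapsto|U_\gamma|$ is monotone and at most $nL$. So the mean of $|U^-|-|U^+|$ over the random $\gamma$ is at most $2\delta nL/\gamma_0$. By Markov's inequality, whp every admissible $\phi$ satisfies
$$s(\phi)+m(\phi)+|F\triangle U_\gamma|\le n^{1-b/8}.\tag{7}$$

**Step 4: the likelihood.** Condition on $G^R$ and $\gamma$, and let $\mathcal W$ be the set of column vertices in $U_\gamma$. For $i\in R$ and $w\in\mathcal W$, the variables $a(i,w)=\mathbf 1\{i\in N(w)\}$ are conditionally independent. Their means are $p(i,w)=\Omega_{l(w)}(i,x(w))$.

Let $\Lambda$ be the set of maps $U_\gamma\to[L]$ that differ across at most $t_0=Mn^{1-b/8}$ edges of $G[U_\gamma]$. This set is determined by the conditioning. Such a map is specified by those edges and by its value on each remaining component. Hence
$$|\Lambda|\le(n^2L+1)^{t_0}L^{t_0+L\sqrt n}=e^{o(n)}.$$

For admissible $\phi$, let $\lambda_\phi(v)$ be the layer of the slot of $v$ if $v\in F$, and $l(v)$ otherwise. By (7), $\lambda_\phi\in\Lambda$. Put
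$$q(i,w)=\Omega^\circ_{\lambda_\phi(w)}(i,x(w)),\qquad\ell^*(q)=\sum_{i\in R,\,w\in\mathcal W}\Big[a(i,w)\log\frac{q(i,w)}\rho-q(i,w)\Big].$$
One slot or vertex contributes $O(M)$ to either likelihood. So (7) gives $\ell(\phi,\Omega^\circ)=\ell^*(q)+o(n)$, uniformly. The pair $(\phi^*,\Omega)$ gives $q=p$. Thus the maximizer $\hat q$ satisfies $\ell^*(\hat q)\ge\ell^*(p)-n$.

Let $g=\log(\hat q/p)$, viewed as a vector. Its entries are bounded by $C_1=3\log(1/c_0)$ in absolute value. For a constant $c_2>0$,
$$-n\le\ell^*(\hat q)-\ell^*(p)=\langle g,a-p\rangle-\sum p\,(e^g-1-g)\le\langle g,a-p\rangle-c_2\rho\|g\|^2.\tag{8}$$

For fixed candidate memberships and a fixed map in $\Lambda$, the vector $g$ lies in a linear space $V$ of dimension at most $n+K_rK_cL+1\le2n$. There are at most $e^{Cn}$ such spaces. Put
$$Z_V=\sup\{\langle u,a-p\rangle:u\in V,\ \|u\|_\infty\le C_1,\ \|u\|^2\le n/\rho\}.$$
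The projection of $a-p$ onto $V$ has expected squared norm at most $2n\rho$, so $\mathbb EZ_V\le2n$. Each variable in the supremum has variance at most $n$. Theorem B and a union bound give $\max_VZ_V\le C_2n$ whp, for a large constant $C_2$.

Scaling $g$ down if necessary, we obtain $\langle g,a-p\rangle\le C_2\max\{n,\sqrt{n\rho}\,\|g\|\}$. With (8), this gives
$$\|g\|^2\le Cn/\rho.\tag{9}$$

**Step 5: the labels.** Suppose $i,i'\in R$ receive the same label but lie in different communities $k,k'$. There is $t\in[c_0^2,c_0^{-2}]$ such that, for all $w=(j,l)\in\mathcal W$,
$$g(i,w)-g(i',w)=\log\{tB_l(k',z(j))\}-\log B_l(k,z(j)).$$
Both arguments of the logarithms are at most $c_0^{-2}$. By (5) and (C3),
$$\|g(i,\cdot)-g(i',\cdot)\|^2\ge c_0^4p_0n\Delta_r .$$
Call $i$ *good* if $\|g(i,\cdot)\|^2<c_0^4p_0n\Delta_r/4$. Good rows from different communities receive different labels. By (9), at most $C/(\rho\Delta_r)$ rows of $R$ are not good.

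Take $J=\lceil4/\eta\rceil$. Whp every held-out set has at most $\eta n$ rows, and $R_1$ contains at least $c_0n/(2J)$ rows of each community.

If $n\rho\Delta_r$ is below a large constant, the theorem follows from $\hat f_r\le1/c_0$. Otherwise, in every run the rows that are not good number less than a tenth of each community in $R_1$. Since there are only $K_r$ labels, the good rows are labelled correctly up to a permutation. The agreement step on $R_1$ makes these permutations equal. Summing the errors over the $J-1$ runs and dividing by $c_0n$ completes the proof. ∎

### A.4. Proof of Theorem 2

**Part (a).** We have $I(Z_r;S_c\mid S_r)\le I((Z_r,S_r);(Z_c,S_c))$. Mutual information is at most the relative entropy to any product law, which gives the first inequality.

The layers are independent given the memberships. By data processing and the independence of $Z_r$ and $Z_c$,
$$\mathrm{KL}(P\|P^\otimes)\le\sum_l\mathbb E\log\frac{\mathbb P(X_l,Y_l\mid Z_r,Z_c)}{\mathbb P(X_l\mid Z_r)\,\mathbb P(Y_l\mid Z_c)}=\sum_lI((Z_r,X_l);(Z_c,Y_l)).$$
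We bound one term and drop the index $l$.

**Step 1: the two sides interact only through the shape of the layer.** Let $T$ be the isomorphism class of the layer, with each node coloured by its side and community. Let $V$ list the sums of the degree parameters over each community, rounded down to multiples of $n^{-1/2}$. Then $H(V)=O(\log n)$, and $\sum_{i,j}\Omega(i,j)=\sigma_V+O(1)$ for a function $\sigma_V$ of $V$.

Given $V$, the memberships remain independent, with laws $\mu_r$ and $\mu_c$ say. Identify $A$ with its edge set, and define a probability law by
$$Q(Z_r,Z_c,A\mid V)\propto\mu_r(Z_r)\,\mu_c(Z_c)\prod_{e\in A}\Omega(e).$$
Its normalizing constant is $\mathbb E[\prod_e(1+\Omega(e))\mid V]\le e^{\sigma_V+O(1)}$. The true conditional law is the same weight multiplied by
$$\prod_{e\notin A}(1-\Omega(e))\le\exp\{-\sigma_V+O(1)+C_0|A|/n\}.$$
Since $\mathbb E|A|=O(n)$, the expected relative entropy of the true conditional law from $Q$ is $O(1)$.

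Fix a representative $(Z_r^0,Z_c^0,A^0)$ of $T$. Every member of the class is its image under the same number of pairs $(\pi_r,\pi_c)$ of row and column permutations. Up to a factor that depends only on $T$ and $V$, the $Q$-weight of the image is
$$\Big[\mu_r(\pi_rZ_r^0)\prod_i\theta_r(\pi_ri)^{\deg i}\Big]\Big[\mu_c(\pi_cZ_c^0)\prod_j\theta_c(\pi_cj)^{\deg j}\Big],$$
with degrees taken in $A^0$. So under $Q$, given $(V,T)$, we may draw $\pi_r$ and $\pi_c$ independently. The pair $(Z_r,X)$ depends only on $\pi_r$, and $(Z_c,Y)$ only on $\pi_c$.

By the chain rule for relative entropy, the true mutual information of these pairs given $(V,T)$ is $O(1)$. Therefore
$$I((Z_r,X);(Z_c,Y))\le H(T)+O(\log n).\tag{10}$$

**Step 2: a subcritical shape has small entropy.** Condition on memberships with $\|\Omega\|\le1-\kappa$. Let $\Gamma$ be the symmetric $n\times n$ mean adjacency matrix, and put $h=\sum_{k\ge0}\Gamma^k\mathbf 1$. Then $h=\mathbf 1+\Gamma h$ and $\|h\|\le\sqrt n/\kappa$. By Cauchy–Schwarz, $1\le h(x)\le\bar h:=1+C_0/\kappa$.

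The size of the component of $x$ is dominated by the total progeny of the branching process in which $x$ has a child of type $y$ with probability $\Gamma(x,y)$. For $t=1/(4\bar h^2)$, the moment generating function of this progeny at $t$ is at most $1+2th(x)$. This follows by induction on the number of generations, because
$$e^t\prod_y\{1+2t\Gamma(x,y)h(y)\}\le e^{2th(x)-t}\le1+2th(x).$$
If $2C_0e^t\le\log2$, the same induction gives the bound $2e^t$. So any fixed $t$ is allowed when $C_0$ is small.

Put $K=K_r+K_c$ and $k=\lfloor\zeta\log n/\log(4K)\rfloor$, where $\zeta\in(0,1)$. There are at most $(4K)^k\le n^\zeta$ coloured trees with at most $k$ vertices. Call a node *exceptional* if its component is not such a tree. A given node is exceptional with probability at most
$$Ce^{-tk}+C_0k^2/n+1/n .$$
The terms account for a large component, an extra edge in a small component, and memberships with $\|\Omega\|>1-\kappa$.

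To encode $T$, list the number of components of each small tree type, and then list the exceptional nodes with their colours and neighbours. Degrees exceed $\log n$ with probability smaller than any power of $n$. The expected code length gives
$$H(T)\le C(\log n)^4\{n^\zeta+n^{1-t\zeta/\log(4K)}\}.$$
Taking $\zeta=1/2$ and using (10) proves the bound. When $C_0$ is small, take $\zeta$ small and $t$ large.

**Part (b).** As before, the relative entropy is at most $\sum_lI(X_l;Z_c\mid Z_r)$. Round $\theta_c$ up to multiples of $1/n$, which leaves $O(\sqrt n)$ values. Each edge probability rises by $O(n^{-3/2})$. Since $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le2(q-p)$ for $p\le q\le1/2$, rounding costs $O(\sqrt n)$ in relative entropy per layer.

Let $D$ be the table that counts the columns with each rounded value and each label. Then $H(D)=O(\sqrt n\log n)$. After rounding, the law of $X_l$ given the memberships depends on $Z_c$ only through $D$. Hence
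$$I(X_l;Z_c\mid Z_r)\le H(D)+I(X_l;Z_c\mid Z_r,D)=O(\sqrt n\log n).\qquad∎$$

### A.5. Proof of Corollary 1

Let $z_r,z_c$ be the sign vectors and let $\circ$ denote the entrywise product. Then
$$2\Omega_l=\theta_r\theta_c'+\epsilon_l(\theta_r\circ z_r)(\theta_c\circ z_c)'.$$
By Hoeffding's inequality, the two left vectors are nearly orthogonal, and so are the two right vectors. So with probability $1-o(1/n)$ we have $\|\Omega_l\|=(1+o(1))d$ for all $l$.

**Part (c).** Whp Assumption 1 holds and every layer has norm at least $(1+d)/2>1$. Moreover,
$$\Delta_r=\Delta_c=\min_t\frac L2\{(1-t)^2+\epsilon^2(1+t)^2\}\ge\epsilon^2L .$$
Theorem 1 gives the claim.

**Parts (a), (b) and (d).** We use a second moment argument in the style of Banks et al. (2016), keeping an exponential bound. Consider layers whose column signs are either redrawn in each layer or shared by all layers. Put $\chi=d^2\epsilon^4L$ in the first case and $\chi=d^2\epsilon^4L^2$ in the second, and suppose $\chi\le1-\kappa$.

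Let $Q_0$ be the law of the layers with $\epsilon=0$. Let $\mathcal R_z$ be the likelihood ratio to $Q_0$ given row signs $z$. Take two independent copies of all signs. Write $s_i$ and $t_{jl}$ for the products of corresponding row signs and column signs, and put $\omega_{ij}=\theta_r(i)\theta_c(j)/2$. Then
$$\mathbb E_{Q_0}\mathcal R_z\mathcal R_{\tilde z}=\mathbb E_t\prod_{i,j,l}\Big(1+\frac{\epsilon^2\omega_{ij}s_it_{jl}}{1-\omega_{ij}}\Big)\le e^{O(L)}e^{\chi\alpha^2/2},\qquad\alpha=\frac{\sum_i\theta_r(i)s_i}{\|\theta_r\|}.$$
Here we used $1+x\le e^x$, $\sum_{i,j}\omega_{ij}^2=O(1)$ and $\cosh x\le e^{x^2/2}$.

For uniform signs, $\alpha$ is sub-Gaussian with variance proxy one, so $\mathbb Ee^{(1+\kappa)\chi\alpha^2/2}\le1/\kappa$. Let $\mathcal E=\{\langle z,\tilde z\rangle\ge\delta^2n_r/2\}$. Hölder's and Hoeffding's inequalities, with $L=o(n)$, give
$$\mathbb E_{z,\tilde z}\big[\mathbf 1_{\mathcal E}\,\mathbb E_{Q_0}\mathcal R_z\mathcal R_{\tilde z}\big]\le e^{-c_3n}\tag{11}$$
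for a constant $c_3>0$.

Fix the data and an estimate $\hat z$. Put $\nu(z)=2^{-n_r}\mathcal R_z$ and $\mathcal S=\{z:\langle\hat z,z\rangle\ge\delta n_r\}$. Two independent draws from $\nu$ conditioned on $\mathcal S$ have expected inner product at least $\delta^2n_r$, by Cauchy–Schwarz. They therefore lie in $\mathcal E$ with probability at least $\delta^2/2$. So $\nu(\mathcal S)^2\le2\delta^{-2}(\nu\otimes\nu)(\mathcal E)$.

The probability that the true signs lie in $\mathcal S$ is $\mathbb E_{Q_0}\nu(\mathcal S)$. Apply (11) to $\hat z$ and to $-\hat z$. This shows that every estimator, randomized or not, achieves $|\langle\hat z,z\rangle|\ge\delta n_r$ with probability at most $e^{-c_4n}$, for a constant $c_4>0$. The case of shared column signs proves (d).

Under $P^\otimes$, the matrix $S_r$ comes from layers with redrawn column signs, and $S_c$ is independent randomness. So under the condition of (a), the success event $\mathcal A$ of any estimator based on $(S_r,S_c)$ has $P^\otimes(\mathcal A)\le e^{-c_4n}$. Data processing gives
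$$P(\mathcal A)\le\frac{\mathrm{KL}+\log2}{c_4n},$$
where $\mathrm{KL}$ is the relative entropy for $Z_r$ and the statistic used.

For $S_r$ alone, Theorem 2(b) makes this relative entropy $o(n)$, which proves (a). For the pair with $d<1$, Theorem 2(a) makes it $o(n)$. If $d\to0$, then $n\rho\to0$, and we may take $c_1>a$ in Theorem 2(a). This proves (b). ∎
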